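# Unconditional Tradeoffs for Space, Time, Data and Risk in $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it always pay to summarize a sample before clustering it? Lucic, Ohannessian, Karbasi and Krause proved that coresets reach a target $k$-means risk faster than uniform subsampling, provided that the coreset error keeps pace with the estimation error. We remove this proviso and make the gain polynomial. For *every* bounded distribution on $\mathbb R^d$, we recover the *exact* empirically optimal centers of $m$ samples with overwhelming probability. In expectation this takes linear time plus $O(\log m)$ solver calls, each on a summary of at most $m^{1-1/(8d+24)}$ points. The proof rests on an isolation property: the near-minimizers of the empirical risk fall into a bounded expected number of small balls. We also give a deterministic algorithm that calls the solver once and never loses risk. Under Pollard's regularity condition it solves $k$-means exactly in linear expected time.

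## 1 INTRODUCTION

A learner that must reach a given *risk* spends three resources: *data*, *time*, and the *space* occupied by what it hands to its optimizer. The simplest policy, uniform subsampling, keeps the fewest samples that suffice and minimizes the empirical risk on them. Lucic et al. [2015] asked whether it is faster to keep more samples and compress them. Their Theorem 1 says that it is, for $k$-means at small risks, under four conditions:

- (a) compression is cheap;
- (b) the error $\eta(s)$ of a coreset of size $s$ is at most a specific constant times the estimation error of slightly more than $s$ samples;
- (c) the estimation error decays roughly like a power law;
- (d) the solver is super-linear.

The conclusion is a strict inequality between the two running times.

Condition (b) is the main obstacle. It is checked in that paper by comparing the guarantee $\eta(s)\asymp s^{-1/2}$ with a minimax lower bound, whose hard distribution changes with the sample size $m$. For a fixed distribution the estimation error is $o(m^{-1/2})$ (Proposition 3), so this guarantee never yields (b). For regular distributions the estimation error is as small as $O(1/m)$ [Levrard, 2013].

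**Related Work.** Later coresets do not close this gap. The best dimension-free size is $\tilde O(k\eta^{-2}\min\{\sqrt k,\eta^{-2}\})$ [Cohen-Addad et al., 2022, Huang et al., 2024]. Preserving only good solutions takes $\tilde O(k\eta^{-3})$ points [Prabhu et al., 2026]. At $\eta\asymp1/m$ these bounds exceed the size of the sample. As for solvers, the benchmark for exact $k$-means takes time $O(m^{kd+1})$ [Inaba et al., 1994]. Bai et al. [2026] improve the exponent in the plane and prove W[1]-hardness in $k$ for every fixed $d\ge3$.

The closest work to our probabilistic analysis is that of Caponnetto and Rakhlin [2006]. They show that the $L_2$ diameter of the $o(m^{-1/2})$-minimizers of an empirical risk tends to zero in probability, with a power rate under further assumptions. Rakhlin and Caponnetto [2006] apply this to $k$-means and pass from losses to centers under a density assumption. We need instead a bound on the expected *number* of separated near-minimizers, measured in the space of centers, for arbitrary distributions.

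Several of our algorithmic ideas are borrowed. Portnoy and Koenker [1997] accelerate quantile regression by fitting a pilot and merging the observations whose role is already clear. Kanungo et al. [2002] aggregate points that share a nearest center. Hua et al. [2021] branch on the space of centers, and Ren et al. [2023] combine this with sample reduction for $k$-center. Beier and Vöcking [2006] use isolation to turn approximate optimization into exact optimization.

**Our Contributions.** We build summaries that preserve the minimizer itself, so there is no approximation error to weigh against the estimation error. Suppose the subsampler needs $n_{\mathsf f}$ samples and time $t(n_{\mathsf f})$, and let $\gamma=1/(8d+24)$. The time needed to reach the same risk by summarizing is as follows.

| | Assumption on the bounded distribution | Time |
|---|---|---|
| Lucic et al. [2015] | unique optimum, (b), (c) | $<t(n_{\mathsf f})$ |
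| Theorem 1 | none | $O(n_{\mathsf f}+t(n_{\mathsf f}^{1-\gamma})\log n_{\mathsf f})$ |
| Theorem 2(i), one solver call | finitely many optima | $o(t(n_{\mathsf f}))$ |
| Theorem 2(ii), one solver call | Pollard's condition | $O(n_{\mathsf f})$ |

The solver is a black box, so the gains apply to any exact super-linear algorithm for weighted $k$-means. The cost of building the summaries is included throughout.

## 2 THE STATISTICAL $k$-MEANS PROBLEM

Fix $k\ge2$ and $d\ge1$. After scaling, the unknown distribution $\mathbf P$ lives on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Like Lucic et al., we exclude the trivial case of at most $k$ support points. We do not assume a unique optimum.

Tuples of centers range over $\mathscr C=\mathbb B^k$, with distance $\|c-c'\|=\max_j|c_j-c'_j|$. The loss
$$f_c(x)=\min_j|x-c_j|^2$$
lies in $[0,4]$ and is $4$-Lipschitz in $x$ and in $c$.

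For a probability measure $S$ on $\mathbb B$, such as a weighted point set, let $R_S(c)=\int f_c\,dS$ and $R_S^\star=\min_{\mathscr C}R_S$. The *gap* $\Delta_S$ is the increase in $R_S^\star$ when only $k-1$ centers are allowed. For $S=\mathbf P$ we write $R$, $R^\star$ and $\Delta$. We have $\Delta>0$, because a new center at an unused support point strictly lowers the risk.

Let $\mathbf P_m$ be the empirical measure of i.i.d. samples $X_1,\dots,X_m$, with risk $R_m$ and minimum $R_m^\star$. Put
$$W=\sup_{c\in\mathscr C}|R_m(c)-R(c)|.$$
The gap of $\mathbf P_m$ is at least $\Delta-2W$. Constants $C$, and those in $O(\cdot)$, may depend on $k$, $d$, $\mathbf P$ and the solver, but not on sample sizes or target risks.

## 3 DATA SUMMARIZATION

A *solver* takes at most $s$ weighted points of $\mathbb B$ and minimizes their weighted loss over $\mathscr C$ in time $t(s)\ge s$. The function $t$ is nondecreasing and polynomially bounded, which the enumeration of Inaba et al. [1994] allows. We use Condition (d) in the following form, which every convex super-linear function satisfies.

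**(d)** The ratio $t(s)/s$ is eventually nondecreasing and tends to infinity.

The solver returns the lexicographically first minimizer, and $\hat c_m$ denotes its answer on $\mathbf P_m$. Under other tie-breaking rules, our algorithms return some empirical risk minimizer in place of $\hat c_m$. Time is counted on a real RAM with rounding and random sampling.

**Uniform Subsampling** This procedure truncates the data to $m$ points and returns $\hat c_m$ in time $t(m)$.

**Lossless Merging** Call a point $x$ *$\rho$-settled* for $a\in\mathscr C$ if the two smallest of the distances $|x-a_j|$ differ by more than $2\rho$. Its nearest center then has the same index for every tuple within $\rho$ of $a$.

For a weighted set $S$ and a finite set $A\subset\mathscr C$, define $\mathrm{merge}(S,A,\rho)$ as follows. Take the points that are $\rho$-settled for all $a\in A$, and group them by their list of nearest-center indices. Replace each group by its centroid, carrying the total weight of the group. Keep all other points.

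**Proposition 1** (Lossless Merging)**.** *Suppose the solver's answer on $S$ is within $\rho$ of $A$, and let $S'=\mathrm{merge}(S,A,\rho)$. Then the solver gives the same answer on $S'$, and $R_S-R_S^\star\le R_{S'}-R_{S'}^\star$ on $\mathscr C$.*

Merging helps when few points are unsettled, and near-optimality alone guarantees this. The next statement quantifies the classical fact that optimal Voronoi boundaries carry no mass [Graf and Luschgy, 2000].

**Proposition 2** (Boundary Mass)**.** *Let $\Delta_S>0$ and $R_S(a)\le R_S^\star+e$ with $e\le\Delta_S/2$. For every $\rho>0$, the points that are not $\rho$-settled for $a$ have $S$-mass at most $2^{13}k^2(\sqrt e/\Delta_S+\rho/\Delta_S^2)$.*

We look for $A$ on the grids $G_\rho=\mathscr C\cap(\rho/d)\mathbb Z^{kd}$, for $\rho\le1$. Rounding toward zero puts every tuple within $\rho$ of $G_\rho$. Also $|G_\rho|\le C\rho^{-kd}$, and a ball of radius $O(\rho)$ contains $O(1)$ points of $G_\rho$. The *children* of $A\subseteq G_{2\rho}$ are the points of $G_\rho$ within $3\rho$ of $A$. A tuple within $2\rho$ of $A$ is thus within $\rho$ of some child.

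## 4 SPACE-TIME-DATA-RISK TRADEOFF

Fix a target risk $\varepsilon_{\mathsf{total}}>R^\star$. The estimation error is $\varepsilon_{\mathsf{est}}(m)=\mathbf E R(\hat c_m)-R^\star$, and the feasibility threshold is
$$n_{\mathsf f}=\min\{m:R^\star+\varepsilon_{\mathsf{est}}(m)\le\varepsilon_{\mathsf{total}}\}.$$
Given $n\ge n_{\mathsf f}$ samples, the optimal time of the subsampler is $t^\star_{\mathsf{subs}}(n,\varepsilon_{\mathsf{total}})=t(n_{\mathsf f})$.

For a summarization procedure, $t^\star_{\mathsf{core}}(n,\varepsilon_{\mathsf{total}})$ is the least expected running time over truncation sizes $m\le n$, subject to an expected risk of at most $\varepsilon_{\mathsf{total}}$. We allow the truncation size to be random. It is the only quantity tuned to $\mathbf P$.

Small risks correspond to large $n_{\mathsf f}$. Indeed, $n_{\mathsf f}\to\infty$ as $\varepsilon_{\mathsf{total}}\downarrow R^\star$ whenever $\varepsilon_{\mathsf{est}}$ is positive, as it is in the theorem of Lucic et al. We use only the following bounds on $\varepsilon_{\mathsf{est}}$, which follow from standard arguments.

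**Proposition 3** (Estimation Error)**.** *For every $\mathbf P$ we have $\varepsilon_{\mathsf{est}}(m)=o(m^{-1/2})$, and $\varepsilon_{\mathsf{est}}(m)\ge1/(Cm)$ for all large $m$.*

## 5 ANALYSIS

Merging requires a good guess of $\hat c_m$. Can such a guess be cheap when $R$ has a continuum of minimizers, or is extremely flat around them? It can, because the sampling noise itself separates the candidates.

**Main Result** (Unconditional Tradeoffs)**.** *For every bounded distribution and every super-linear solver, summarization reaches small risks in a vanishing fraction of the subsampler's time. If the solver takes time $s^\beta$ with $\beta>1$, the saving is polynomial.*

Section 5.1 makes this precise, and Section 5.2 states the two isolation results behind it.

### 5.1 Tradeoffs for Every Distribution

**Theorem 1.** *Let $\gamma=1/(8d+24)$ and $T(m)=m+t(m^{1-\gamma})\log m$. For every $\mathbf P$, the procedure* PILOT *below has the following properties.*

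*(i) For large $m$, it gives the solver at most $m^{1-\gamma}$ points at a time, runs in expected time $O(T(m))$, and returns $\hat c_m$ with probability at least $1-\exp(-m^\gamma)$.*

*(ii) If $n_{\mathsf f}$ is large enough, then for all $n\ge n_{\mathsf f}^2$,*
$$t^\star_{\mathsf{core}}(n,\varepsilon_{\mathsf{total}})\le C\,T(n_{\mathsf f}).$$
*The same bound holds for all $n\ge n_{\mathsf f}$ if the allowed excess risk $\varepsilon_{\mathsf{total}}-R^\star$ is multiplied by $1+\exp(-n_{\mathsf f}^\gamma/2)$.*

*(iii) Under (d), for $n\ge n_{\mathsf f}^2$ and as $n_{\mathsf f}\to\infty$,*
$$\frac{t^\star_{\mathsf{core}}(n,\varepsilon_{\mathsf{total}})}{t^\star_{\mathsf{subs}}(n,\varepsilon_{\mathsf{total}})}\le C\Big(\frac{n_{\mathsf f}}{t(n_{\mathsf f})}+\frac{\log n_{\mathsf f}}{n_{\mathsf f}^{\gamma}}\Big)\longrightarrow0.$$

For $t(s)=s^\beta$, the exponent of the running time drops from $\beta$ to $\max\{1,(1-\gamma)\beta\}$, up to a logarithmic factor.

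**Algorithm** PILOT

1. **Parameters.** Let $s=\lfloor m^{1-\gamma}\rfloor$. Let $\rho_*$ be the largest power of two not exceeding $m^{-\gamma}/\log m$, and let $\xi=\rho_*^7/\sqrt m$.
2. **Pilot summary.** Cut $[-1,1]^d$ into $\lfloor(s/3)^{1/d}\rfloor^d$ congruent cubes. From each cube holding $m'\ge1$ samples, draw $\lceil m's/(3m)\rceil$ of them uniformly with replacement, and split the weight $m'/m$ equally among the draws. Call the result $Q$, and compute $R_Q^\star$ with the solver.
3. **Search.** Start from $A=G_1$. For $\rho=\frac12,\frac14,\dots,\rho_*$, replace $A$ by the set of its children $a$ that pass both tests
$$R_Q(a)\le R_Q^\star+2\xi+\rho^2,\tag{1}$$
$$\min_{c\in\mathscr C}\Big\{R_Q(c)+\frac{\xi}{k\rho^2}\sum_{j=1}^kf_c(a_j)\Big\}\le R_Q^\star+3\xi.\tag{2}$$
Test (2) is one solver call, on $Q$ together with the weighted points $a_1,\dots,a_k$.
4. **Exact solution.** For each $a\in A$, call the solver on $\mathrm{merge}(\mathbf P_m,\{a\},\rho_*)$, unless this set has more than $s$ points.
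5. **Output.** Return the answer from step 4 with the least $R_m$, breaking ties lexicographically. If there is none, return any tuple.

*Proof sketch of Theorem 1.* Stratified sampling has error about $s^{-1/2-1/d}$ [Haber, 1966]. Hence $R_Q$ approximates $R_m$ within $\xi$, which is polynomially below the sampling noise $m^{-1/2}$. Grid points near $\hat c_m$ then pass both tests, and Propositions 1 and 2 recover $\hat c_m$ from a small summary. Conversely, a grid point that passes is close to a $5\xi$-minimizer of $R_m$. Propositions 4 and 5 show that $O(1)$ points pass at each level in expectation. The full proof is in the appendix. □

### 5.2 Isolation of Near-Minimizers

Let $\mathscr M(\zeta)=\{c:R_m(c)\le R_m^\star+\zeta\}$. Sampling noise distinguishes two tuples according to the pseudometric
$$\sigma(c,c')=\sqrt{\mathrm{Var}_{\mathbf P}(f_c-f_{c'})}\le4\|c-c'\|.$$

**Proposition 4** (Few Near-Minimizers)**.** *Let $m^{-1/8}\le\delta\le1$. Let $N_\sigma$ be the largest size of a subset of $\mathscr M(\delta^2/\sqrt m)$ whose pairwise $\sigma$-distances exceed $\delta^{9/10}$. Then $\mathbf EN_\sigma\le C$, where $C$ depends only on $k$ and $d$.*

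Closeness in $\sigma$ does not imply closeness of centers. For the uniform distribution on the corners of a square and $k=2$, the horizontal and vertical splits have the same loss at every support point. Such ambiguity, however, always has bounded multiplicity.

**Proposition 5** (From Losses to Centers)**.** *The following holds for all small enough $\rho$. Suppose that every $c\in F\subset\mathscr C$ has $R(c)\le R^\star+\rho^3$, and that distinct $c,c'\in F$ have $\sigma(c,c')\le\rho^3$ and $\|c-c'\|>\rho$. Then $|F|\le C$. Both $C$ and the threshold on $\rho$ depend only on $k$, $d$ and $\Delta$.*

## 6 DATA-DRIVEN TRADEOFF NAVIGATION

When the optimum is unique up to relabeling, as Lucic et al. assume, neither a pilot nor a failure probability is needed. We refine a single lossless summary until refining has cost as much as solving would.

**Theoretical Setting** The algorithm knows the function $t$. It needs no validation data and no prescribed summary size. We analyze it under two assumptions.

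(A) $R$ has finitely many minimizers.

(B) There are $\lambda,r_0>0$ such that $R(a)+R(b)-2R(\frac{a+b}2)\ge\lambda\|a-b\|^2$ whenever $a,b\in\mathscr C$ are within $r_0$ of the same minimizer.

Both follow from the regularity condition of Pollard [1982], in the form that $R$ has a continuous positive definite Hessian near each minimizer.

**Algorithm** SIEVE

1. **Initialization.** Let $S=\mathbf P_m$, $A=G_1$ and $\rho=1$.
2. **Refinement.** Repeat the following. Halve $\rho$, and let $A'$ be the set of children of $A$. Set $A\leftarrow\{a\in A':R_S(a)\le\min_{A'}R_S+\rho^2\}$, and then $S\leftarrow\mathrm{merge}(S,A,\rho)$.
3. **Output.** Interrupt step 2 once the elapsed time reaches $t(|S|)$, where $S$ is the last completed summary. Return the solver's answer on $S$.

**Theorem 2.** SIEVE *returns $\hat c_m$ on every input.*

*(i) Under (A) and (d), its expected running time is $o(t(m))$.*

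*(ii) Under (A) and (B), its expected running time is $O(m)$.*

*Hence, for all $n\ge n_{\mathsf f}$ and with no relaxation of the risk, $t^\star_{\mathsf{core}}(n,\varepsilon_{\mathsf{total}})$ is $o(t(n_{\mathsf f}))$ in case (i) and $O(n_{\mathsf f})$ in case (ii).*

*Proof sketch.* A grid point near $\hat c_m$ always survives, so every merge is lossless. Under (A), all survivors approach finitely many tuples, and all but a small fraction of the sample becomes settled. Under (B), only $O(1)$ tuples survive at each level down to $\rho\asymp\log^2m/m$. The summary then has $O(m\rho)$ points, and the costs of the levels form a geometric series. □

The gain thus appears already at the feasibility threshold, with no surplus of data. In case (ii) the running time is within a constant factor of the time needed to read the subsampler's input.

## 7 CONCLUSIONS

Summarization beats uniform subsampling for statistical $k$-means with no condition on the estimation error. For solvers of cost $s^\beta$ with $\beta>1$, the gain is polynomial for every bounded distribution, and regular distributions admit linear time.

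These results are asymptotic and concern exact solvers. Their constants grow rapidly with $k$ and $d$, and we make no claim about practical performance or about heuristics such as Lloyd's algorithm. We have not shown that $\gamma$ is optimal, or that it must decay with the dimension.

## Appendix

### Preliminaries

Let $g_1,\dots,g_m$ be independent random functions on $\mathscr C$. Suppose $g_i$ is $L_i$-Lipschitz and $|g_i|\le L_i$, where $L_i$ may be random. Symmetrization, Dudley's entropy bound [van der Vaart and Wellner, 1996] and Jensen's inequality give
$$\mathbf E\sup_c\Big|\sum_i\big(g_i(c)-\mathbf Eg_i(c)\big)\Big|\le C\Big(\sum_i\mathbf EL_i^2\Big)^{1/2}.\tag{3}$$
Together with the bounded differences inequality, this yields
$$\Pr\{\sqrt m\,W>C+4z\}\le e^{-z^2/2}\qquad(z\ge0).\tag{4}$$
In both bounds $C$ depends only on $k$ and $d$.

**Lemma 1.** *Let $S$ be a probability measure on $\mathbb B$. Let $a\in\mathscr C$, and let $\ell:\mathbb B\to\{1,\dots,k\}$ be an assignment of cost $\int|x-a_{\ell(x)}|^2dS\le R_S^\star+e$.*

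*(i) For every $j$, $\big|\int_{\ell=j}(x-a_j)\,dS\big|\le\sqrt e$.*

*(ii) If $e\le\Delta_S/2$, then $S\{\ell=j\}\ge\Delta_S/8$ and $|a_i-a_j|\ge\Delta_S/8$ for all $i\ne j$.*

*(iii) If $c$ minimizes $R_S$, then $R_S(b)\le R_S^\star+\|b-c\|^2$ for all $b\in\mathscr C$.*

*Proof.* Let class $j$ have mass $p_j$ and, if $p_j>0$, centroid $\mu_j$. Moving $a_j$ to $\mu_j$ lowers the cost by $p_j|\mu_j-a_j|^2$, which is therefore at most $e$. Since $p_j\le1$, this gives (i).

Deleting $a_j$ and giving its class to $a_i$ raises the cost by at most $4\min\{p_j,|a_i-a_j|\}$. It must raise the cost by at least $\Delta_S-e$, which gives (ii).

For (iii), evaluate $b$ on a nearest-center assignment of $c$ and expand the squares. The cross terms vanish by (i) with $e=0$. □

### Proof of Proposition 1 [Lossless Merging]

For a group with weights $w_x$, total weight $w$ and centroid $\mu$,
$$\sum_xw_xf_c(x)\le\min_j\sum_xw_x|x-c_j|^2=wf_c(\mu)+\sum_xw_x|x-\mu|^2.$$
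Equality holds if the points of the group share a nearest center in $c$. Summing over the groups gives $R_S\le R_{S'}+\kappa$ for a constant $\kappa$, with equality at every tuple within $\rho$ of $A$.

The solver's answer $c$ on $S$ is such a tuple. Hence $R_S^\star=R_{S'}^\star+\kappa$, which gives the stated inequality. The minimizers of $R_{S'}$ include $c$ and are all minimizers of $R_S$, so $c$ is the first of them. □

### Proof of Proposition 2 [Boundary Mass]

Let $\ell$ be a nearest-center assignment for $a$. The unsettled points are covered by the sets
$$U_{ij}=\{x:\ell(x)=i,\ |x-a_j|\le|x-a_i|+2\rho\},\qquad i\ne j.$$
Fix one of them, of mass $p$. Reassigning it to $j$ raises the cost by at most $8\rho p$. Applying Lemma 1(i) before and after the reassignment gives
$$\Big|\int_{U_{ij}}(x-a_j)\,dS\Big|\le\sqrt e+\sqrt{e+8\rho p}.$$
Each $x\in U_{ij}$ is at least as close to $a_i$ as to $a_j$. So the component of $x-a_j$ in the direction of $a_i-a_j$ is at least $|a_i-a_j|/2$, which is at least $\Delta_S/16$ by Lemma 1(ii). Thus $p\Delta_S/16\le2\sqrt e+\sqrt{8\rho p}$, and
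$$p\le\max\{64\sqrt e/\Delta_S,\ 2^{13}\rho/\Delta_S^2\}.$$
Summing over $i,j$ completes the proof. □

### Proof of Proposition 3 [Estimation Error]

**Upper bound** Fix $r\in(0,\frac12)$. By compactness there is $w>0$ such that $W\le w$ forces $\hat c_m$ to be within $r$ of a minimizer of $R$. On this event,
$$R(\hat c_m)-R^\star\le\sup_{\|c-c'\|\le r}|(R-R_m)(c)-(R-R_m)(c')|.$$
The functions $f_c-f_{c'}$ involved are bounded by $4r$, and their sup-norm covering numbers at radius $\epsilon$ are at most $(C/\epsilon)^{2kd}$. Dudley's bound shows that the supremum has mean at most $Cr\sqrt{\log(1/r)/m}$. By (4), the event $W>w$ has exponentially small probability. Hence $\limsup_m\sqrt m\,\varepsilon_{\mathsf{est}}(m)\le Cr\sqrt{\log(1/r)}$, and we let $r\to0$.

**Lower bound** Choose a unit vector $\theta$ along which $k+1$ support points have distinct projections. The optimal $k$-means risk $v$ of $\langle\theta,X\rangle$ is then positive. Let $q_c(x)$ be the nearest center of least index, and put
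$$\psi_c(x)=\langle\theta,x-q_c(x)\rangle,\qquad g(x)=\langle\theta,x-\mathbf EX\rangle,\qquad e_c=R(c)-R^\star.$$
By Lemma 1(i), the $\mathbf P$-integral of $\psi_c$ over each Voronoi cell is at most $\sqrt{e_c}$ in absolute value. The function $g-\psi_c$ is constant on each cell and bounded by $2$, and $\int\psi_c^2\,d\mathbf P\ge v$. So for $0<\tau\le\frac12$, the probability measure $\mathbf P'=(1+\tau g)\mathbf P$ satisfies
$$\int\psi_c\,d\mathbf P'\ge-k\sqrt{e_c}+\tau(v-2k\sqrt{e_c})\ge\tau v-2k\sqrt{e_c}.$$

Now draw the sample from $\mathbf P'$. The empirical mean of $\psi_{\hat c_m}$ is zero by Lemma 1(i). Voronoi cells are intersections of at most $k-1$ half-spaces, so they form a VC class, and their empirical masses have expected uniform deviation $O(m^{-1/2})$ under any distribution. The same then holds for the functions $\psi_c$. Hence $\int\psi_{\hat c_m}d\mathbf P'\le C_0/\sqrt m$ with probability at least $\frac12$, where $C_0$ depends only on $k$ and $d$.

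Take $\tau=K/\sqrt m$ with $K=(C_0+2k)/v$. For large $m$, the event $e_{\hat c_m}\ge1/m$ then has probability at least $\frac12$ under $\mathbf P'$. The likelihood ratio of the sample has second moment at most $(1+4\tau^2)^m\le\exp(4K^2)$. By Cauchy–Schwarz, the event has probability at least $\frac14\exp(-4K^2)$ under $\mathbf P$. □

### Proof of Proposition 4 [Few Near-Minimizers]

We define a single statistic $\check c$ of the sample. We then show that a near-minimizer is not much more likely to lie near a given tuple than $\check c$ is. Since $\check c$ takes only one value, this limits the number of near-minimizers. All constants in this proof depend only on $k$ and $d$.

**Tilting the sample** Put $\tau=m^{-1/2}$ and $\zeta=\tau\delta^2$, so that $\zeta\ge m^{-3/4}$. For a sample $Y=(Y_1,\dots,Y_m)$, let $\check c(Y)$ be the lexicographically first minimizer of
$$H_Y(c)=\frac1m\sum_if_c(Y_i)-\tau R(c)+\frac\tau8\mathrm{Var}_{\mathbf P}(f_c).$$
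Fix $a\in\mathscr C$ and $r\ge\delta$. Let $\mathscr E_{a,r}$ be the event that some $c\in\mathscr M(\zeta)$ has $\sigma(c,a)\le r$.

The function $1-(f_a-R(a))/4$ is a probability density with respect to $\mathbf P$. Form $X'$ from $X=(X_1,\dots,X_m)$ by replacing each entry, independently with probability $\tau$, by a fresh draw from this density. Under such a draw, $f_c$ has mean $R(c)-\mathrm{Cov}_{\mathbf P}(f_c,f_a)/4$. Completing the square gives
$$\mathbf E[H_{X'}(c)\mid X]=(1-\tau)R_m(c)+\frac\tau8\sigma^2(c,a)-\frac\tau8\mathrm{Var}_{\mathbf P}(f_a).\tag{5}$$

Conditionally on $X$, apply (3) to $g_i(c)=(f_c(X_i')-f_c(X_i))/m$. We may take $L_i=8/m$ if entry $i$ was replaced, and $L_i=0$ otherwise. The expected uniform deviation of $H_{X'}$ from (5) is therefore $O(\sqrt{\tau/m})=O(\zeta)$. By Markov's inequality, the deviation is at most $C_1\zeta$ with conditional probability at least $\frac12$.

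Suppose that this happens and that $\mathscr E_{a,r}$ holds with witness $c$. We have $H_{X'}(\check c(X'))\le H_{X'}(c)$ and $R_m(\check c(X'))\ge R_m(c)-\zeta$. So (5) gives
$$\sigma^2(\check c(X'),a)\le r^2+8(1+2C_1)\zeta/\tau\le K^2r^2$$
for a constant $K\ge1$. Thus $\Pr(\mathscr E_{a,r})\le2\Pr\{\sigma(\check c(X'),a)\le Kr\}$.

**Removing the tilt** The entries of $X'$ are i.i.d. with density $1-\tau(f_a-R(a))/4$. The likelihood ratio of $X'$ with respect to $X$, evaluated at $X$, is
$$\prod_i\Big(1-\frac\tau4\big(f_a(X_i)-R(a)\big)\Big)\le\exp(\sqrt m\,W/4)=:\Lambda.$$
The variable $\Lambda$ does not depend on $a$, and $\mathbf E\Lambda\le C$ by (4). We obtain
$$\Pr(\mathscr E_{a,r})\le2\,\mathbf E\big[\Lambda\,\mathbf 1\{\sigma(\check c(X),a)\le Kr\}\big].\tag{6}$$

**Integrating over $a$** Let $da$ be the uniform probability measure on $\mathscr C$, and let $\nu(c,r)$ be the measure of the closed $\sigma$-ball of radius $r$ about $c$. The ball of radius $\delta$ contains $(1-\frac\delta8)c+\frac\delta8\mathscr C$, so $\nu(c,\delta)\ge(\delta/8)^{kd}$. Define
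$$I_r=\int\frac{\mathbf 1\{\mathscr E_{a,r}\}}{\nu(a,2Kr)}\,da.$$
If $\sigma(\check c,a)\le Kr$, then $\nu(a,2Kr)\ge\nu(\check c,Kr)$. Hence (6) and Fubini's theorem give $\mathbf EI_r\le2\mathbf E\Lambda\le C$.

Let $F\subset\mathscr M(\zeta)$ have pairwise $\sigma$-distances above $\delta^{9/10}$, and suppose $2r\le\delta^{9/10}$. The balls of radius $r$ about the points of $F$ are disjoint. If $a$ lies in the ball about $c$, then $\mathscr E_{a,r}$ holds and $\nu(a,2Kr)\le\nu(c,(2K+1)r)$. Therefore
$$I_r\ge\sum_{c\in F}\frac{\nu(c,r)}{\nu(c,(2K+1)r)}.\tag{7}$$

**Averaging over scales** We may assume that $\delta$ is below any fixed constant, since otherwise $\sigma\le4\|\cdot\|$ bounds $N_\sigma$ directly. Let $r_i=(2K+1)^i\delta$, and let $J$ be the number of indices $i\ge0$ with $2r_i\le\delta^{9/10}$. Then $J\ge\log(8/\delta)/C$. For each $c$, the inequality of arithmetic and geometric means gives
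$$\frac1J\sum_{i<J}\frac{\nu(c,r_i)}{\nu(c,r_{i+1})}\ge\Big(\frac{\nu(c,r_0)}{\nu(c,r_J)}\Big)^{1/J}\ge(\delta/8)^{kd/J}\ge\frac1C.$$
By (7), $N_\sigma\le\frac CJ\sum_{i<J}I_{r_i}$. Taking expectations finishes the proof. □

### Proof of Proposition 5 [From Losses to Centers]

The argument is an approximate version of the bounded search used to cover points by hyperplanes [Langerman and Morin, 2005], with determinants in place of ranks.

**Lifting** The set $F$ is finite, because it is separated. Fix one of its members and let $h$ be its loss function. Every $c\in F$ satisfies $\int(f_c-h)^2d\mathbf P\le2\rho^6$. Define vectors in $\mathbb R^{d+2}$ by
$$\phi(x)=(1,\ x,\ h(x)-|x|^2),\qquad u(y)=(|y|^2,\ -2y,\ -1).$$
Then $\langle u(y),\phi(x)\rangle=|x-y|^2-h(x)$. On $\mathbb B$ we have $|\phi|^2\le18$ and $|u|^2\le6$.

**Selecting a subfamily** Start with $F'=F$ and matrices $M_1=\dots=M_k=\rho^5I$. Say that $j$ *covers* $x$ if $\phi(x)^\top M_j^{-1}\phi(x)\le1/\rho$. Let $U$ be the set of points covered by no index. While $\mathbf P(U)>\rho$, perform the following step.

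The average of $(f_c(x)-h(x))^2$ over $c\in F'$ and $x\sim\mathbf P(\cdot\mid U)$ is at most $2\rho^5$. So there is $x\in U$ at which at least half of the tuples in $F'$ satisfy $(f_c(x)-h(x))^2\le4\rho^5$. At least a $1/k$ fraction of these tuples share an index $j$ of a center nearest to $x$. Keep only those in $F'$, and add $\phi(x)\phi(x)^\top$ to $M_j$.

The step multiplies $\det M_j$ by $1+\phi(x)^\top M_j^{-1}\phi(x)>1/\rho$. After $q$ updates of $M_j$, we therefore have
$$\rho^{5(d+2)-q}\le\det M_j\le(1+18q)^{d+2}.$$
For small $\rho$ this fails at $q=5(d+2)+1$. So the process stops after at most $5k(d+2)$ steps. At that point $\mathbf P(U)\le\rho$ and $|F'|\ge(2k)^{-5k(d+2)}|F|$. By construction,
$$u(c_j)^\top M_j\,u(c_j)\le C\rho^5\qquad\text{for all }c\in F'\text{ and all }j.$$

**Locating the centers** Let $V_j$ be the set of points whose least covering index is $j$. These sets do not depend on $c\in F'$. For $c\in F'$ and $x\in V_j$, Cauchy–Schwarz gives
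$$\big||x-c_j|^2-h(x)\big|\le\sqrt{C\rho^5/\rho}\le C\rho^2.$$
Assign each $V_j$ to $c_j$, and assign the points of $U$ to their nearest centers in $c$. This assignment costs at most
$$\int h\,d\mathbf P+C\rho^2+\int|f_c-h|\,d\mathbf P\le R^\star+C\rho^2.$$
Apply Lemma 1(i) and (ii), and then remove $U$ from each class. For small $\rho$ we get
$$\Big|\int_{V_j}(x-c_j)\,d\mathbf P\Big|\le C\rho,\qquad\mathbf P(V_j)\ge\Delta/8-\rho\ge\Delta/16.$$
So $c_j$ is within $C\rho$ of the centroid of $V_j$, and $F'$ lies in a single ball of radius $C\rho$. Since $F'$ is $\rho$-separated, $|F'|\le C$, and hence $|F|\le C$. □

### Proof of Theorem 1 [Unconditional Tradeoffs]

Throughout, $m$ is large. The pilot $Q$ has at most $2s/3\le s-k$ points, so no solver call receives more than $s$ points.

**The good event** Let
$$\mathscr G=\Big\{\sup_c|R_Q(c)-R_m(c)|\le\xi\ \text{ and }\ W\le\rho_*^3/4\Big\}.$$
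Given the data, $R_Q(c)$ has mean $R_m(c)$ and is a sum of at most $s$ independent terms. Each weight is at most $3/s$, and each cube has diameter at most $Cs^{-1/d}$. So each term ranges over an interval of length at most $Cs^{-1-1/d}$.

Since $R_Q-R_m$ is $8$-Lipschitz, it suffices to bound it by $\xi/2$ on $G_{\xi/16}$. By Hoeffding's inequality, this fails with probability at most $C\xi^{-kd}\exp(-\xi^2s^{1+2/d}/C)$. Our parameters give
$$\xi^2s^{1+2/d}\asymp\frac{m^{2/d-(15+2/d)\gamma}}{\log^{14}m}=\frac{m^{(1+46/d)\gamma}}{\log^{14}m}.$$
By (4), the bound on $W$ fails with probability at most $\exp(-m\rho_*^6/C)\le\exp(-\sqrt m)$. Hence $\Pr(\mathscr G)\ge1-\exp(-m^\gamma)$. On $\mathscr G$ we have $|R_Q^\star-R_m^\star|\le\xi$, and the gap of $\mathbf P_m$ is at least $\Delta/2$.

**Correctness** Assume $\mathscr G$, and let $a\in G_\rho$ be within $\rho$ of $\hat c_m$. Lemma 1(iii) gives $R_m(a)\le R_m^\star+\rho^2$, so $a$ passes (1). It also passes (2): take $c=\hat c_m$, and use $R_Q(\hat c_m)\le R_Q^\star+2\xi$ and $f_{\hat c_m}(a_j)\le\rho^2$.

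By induction over the levels, the final set $A$ contains a tuple $a$ within $\rho_*$ of $\hat c_m$. By Proposition 2, its merged summary has at most $k+Cm\rho_*\le s$ points. By Proposition 1, the solver returns $\hat c_m$ on that summary. Step 5 then selects $\hat c_m$.

**Counting near-minimizers** Let $N\ge1$ be the largest size of a subset of $\mathscr M(5\xi)$ with pairwise $\|\cdot\|$-distances above $\rho_*$. Apply Proposition 4 with $\delta=\sqrt5\,\rho_*^{7/2}$, so that $\delta^2/\sqrt m=5\xi$. This is allowed because $\frac72\gamma\le\frac7{64}<\frac18$.

Since $\delta^{9/10}\le\rho_*^3/2$, the set $\mathscr M(5\xi)$ is covered by $N_\sigma$ sets of $\sigma$-diameter at most $\rho_*^3$. On $\mathscr G$, each $c\in\mathscr M(5\xi)$ has
$$R(c)\le R^\star+2W+5\xi\le R^\star+\rho_*^3.$$
Proposition 5, applied within each covering set, gives $N\le CN_\sigma$ on $\mathscr G$. Therefore $\mathbf E[N\mathbf 1_{\mathscr G}]\le C$.

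**Counting survivors** Assume $\mathscr G$, and let $a$ pass both tests at level $\rho$. Since $\xi\le\rho^2$, test (1) gives $R_m(a)\le R_m^\star+5\rho^2$. If $\rho$ is below a suitable constant $\rho_0$, Lemma 1(ii) shows that the centers of $a$ are at least $\Delta/16>2\sqrt{3k}\,\rho$ apart.

Let $c$ attain the minimum in (2). Then $R_Q(c)\le R_Q^\star+3\xi$, so $c\in\mathscr M(5\xi)$. Also $R_Q(c)\ge R_Q^\star$, so $f_c(a_j)\le3k\rho^2$ for every $j$. By the separation, distinct centers of $a$ have distinct nearest centers in $c$. After relabeling $c$, which keeps it in $\mathscr M(5\xi)$, we have $\|a-c\|\le\sqrt{3k}\,\rho$.

The set $\mathscr M(5\xi)$ is covered by $N$ balls of radius $\rho_*\le\rho$. So at most $CN$ grid points survive at level $\rho$. For $\rho\ge\rho_0$ the same bound holds because $|G_\rho|\le C$.

**Total running time** Step 2 takes time $O(m+t(s))$. Each survivor has $O(1)$ children. Each child costs $O(t(s))$, including the removal of duplicates by sorting, and each final survivor costs a further $O(m+t(s))$. There are $O(\log m)$ levels, so the total time on $\mathscr G$ is $O(N\,T(m))$.

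Off $\mathscr G$, the total time is at most $m^CT(m)$, because the grids have polynomial size. This contributes $o(T(m))$ to the expectation. Part (i) follows.

**Risk guarantees** Write $\epsilon=\varepsilon_{\mathsf{total}}-R^\star$ and $p=\exp(-n_{\mathsf f}^\gamma/2)$. By Proposition 3,
$$\epsilon\ge\varepsilon_{\mathsf{est}}(n_{\mathsf f})\ge1/(Cn_{\mathsf f}),\qquad\varepsilon_{\mathsf{est}}(n_{\mathsf f}^2)=o(1/n_{\mathsf f}).$$
So for large $n_{\mathsf f}$ we have $8p\le\epsilon$ and $\varepsilon_{\mathsf{est}}(n_{\mathsf f}^2)\le\epsilon/2$.

With truncation size $n_{\mathsf f}$, part (i) bounds the expected excess risk by $\epsilon+4p^2\le(1+p)\epsilon$. This is the second claim of (ii).

For the first claim, use truncation size $n_{\mathsf f}^2$ with probability $p$, and $n_{\mathsf f}$ otherwise. The expected excess risk is at most
$$(1-p)\epsilon+p\epsilon/2+4p^2\le\epsilon.$$
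The added expected time is $O(p\,T(n_{\mathsf f}^2))=o(1)$, because $t$ is polynomially bounded.

Finally, (d) gives $t(n_{\mathsf f}^{1-\gamma})\le n_{\mathsf f}^{-\gamma}t(n_{\mathsf f})$ for large $n_{\mathsf f}$, so (iii) follows from (ii). □

### Proof of Theorem 2 [The SIEVE Algorithm]

Consider the refinement without interruption. Let $A_\rho$ and $S_\rho$ be its state after level $\rho$, and let $T_\rho$ be the time used up to that point.

**Correctness** We show by induction that three statements hold at every level:

- the solver's answer on $S_\rho$ is $\hat c_m$;
- $\hat c_m$ is within $\rho$ of $A_\rho$;
- $R_m-R_m^\star\le R_{S_\rho}-R_{S_\rho}^\star$.

They hold for $\rho=1$. For the inductive step, write $S=S_{2\rho}$. Some child $a$ is within $\rho$ of $\hat c_m$. Lemma 1(iii) gives $R_S(a)\le R_S^\star+\rho^2$, so $a$ survives. Proposition 1 completes the induction.

The same inequality shows that every survivor has $R_S$-value at most $R_S^\star+2\rho^2$. Hence
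$$R_m(a)\le R_m^\star+2\rho^2\qquad\text{for all }a\in A_\rho,\ \rho\le\tfrac12.\tag{8}$$

**Space and time** A point of $S_\rho$ is either a centroid created at some level or a sample that has never been grouped. Therefore
$$|S_\rho|\le\sum_{\rho'\ge\rho}k^{|A_{\rho'}|}+\#\{i:X_i\text{ is not $\rho$-settled for some }a\in A_\rho\},\tag{9}$$
where the sum runs over levels.

Summaries never grow, so for any level $\rho$ the interruption occurs by time $\max\{T_\rho,t(|S_\rho|)\}$. The final solver call costs no more than the time already spent. The total time is thus
$$O\big(T_\rho+t(|S_\rho|)\big)\quad\text{for every level }\rho.\tag{10}$$
In particular, it is always $O(t(m))$.

**Part (i)** Fix a small $\omega>0$. By compactness, there is a level $\rho\le\omega$ such that every tuple with risk at most $R^\star+3\rho^2$ is within $\omega$ of a minimizer of $R$. With probability tending to one, $W\le\rho^2/2$, and then (8) shows that all of $A_\rho$ has risk at most $R^\star+3\rho^2$.

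In that case, a sample counted in (9) fails to be $2\omega$-settled for one of the finitely many minimizers. By Proposition 2, such points have $\mathbf P$-mass at most $C\omega$. The sum in (9) is bounded independently of $m$. By the law of large numbers, $|S_\rho|\le C\omega m$ with probability tending to one, where $C$ does not depend on $\omega$.

For this fixed $\rho$, we have $T_\rho=O(m)=o(t(m))$. By (d), $t(C\omega m)\le C\omega\,t(m)$ for large $m$. So (10) bounds the expected time by $(C\omega+o(1))\,t(m)$. Now let $\omega\to0$.

**Part (ii)** Let $L=\log^2m$, and consider the levels $\rho\ge L/m$. For $a,b\in G_\rho$, put
$$r=\|a-b\|,\qquad D=f_a+f_b-2f_{(a+b)/2},$$
so that $|D|\le4r$. The empirical Bernstein inequality [Maurer and Pontil, 2009, Theorem 4] implies that for any fixed function with $|D|\le4r$, with probability at least $1-2e^{-L}$,
$$\int D\,d\mathbf P\le\int D\,d\mathbf P_m+C\sqrt{\frac Lm\int D^2\,d\mathbf P_m}+\frac{CrL}m.\tag{11}$$
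There are polynomially many pairs in all. So, outside an event of probability smaller than any power of $1/m$, (11) holds for all of them and $W$ is below any prescribed constant. The exceptional event contributes $o(1)$ to the expected time, and we work outside it.

If $\rho$ is below a suitable constant, (8) places every $a\in A_\rho$ within $r_0$ of a minimizer of $R$. It also allows us to apply Proposition 2 to $\mathbf P_m$ and $a$, with $e=2\rho^2$.

Take $a,b\in A_\rho$ near the same minimizer, with $r\ge\rho$. By (8), $\int D\,d\mathbf P_m\le4\rho^2$. If $x$ is $r$-settled for $a$ with nearest index $j$, then $D(x)=|a_j-b_j|^2/2\le r^2$. The remaining points have $\mathbf P_m$-mass at most $Cr$ by Proposition 2. Hence $\int D^2d\mathbf P_m\le Cr^3$. Assumption (B) and (11) now give
$$\lambda r^2\le4\rho^2+C\sqrt{r^3\rho}+Cr\rho,$$
so $r\le C\rho$. With (A), this shows that $|A_\rho|\le C$.

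By (9) and Proposition 2, it follows that $|S_\rho|\le C(\log m+m\rho)\le Cm\rho$. Both bounds are trivial at the finitely many coarser levels. Level $\rho$ therefore costs $O(m\rho)$, and the refinement reaches a summary of $O(\log^2m)$ points in time $O(m)$. By (10), the total time is $O(m+t(C\log^2m))=O(m)$.

**Synthesis** With truncation size $m=n_{\mathsf f}$, the output is exactly $\hat c_{n_{\mathsf f}}$, whose expected risk is at most $\varepsilon_{\mathsf{total}}$. The bounds on $t^\star_{\mathsf{core}}$ follow. □
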